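\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Tight Bounds for Efficient Almost-Egalitarian\\ Allocation of Goods and Bads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goods and bads are to be divided among $n$ agents with additive utilities. Jacobovich and Segal-Halevi compute, in polynomial time, a fractionally Pareto-optimal (fPO) discrete allocation in which every agent is at most one object below the egalitarian value. We strengthen this theorem in two ways, keeping both fPO and polynomial time.

First, we find a single discrete allocation in which, for all $k$ simultaneously, the $k$-th largest loss is at most a $1-k/n$ fraction of one object. Second, if $s\le n-1$ sharings of objects are permitted, we reduce every loss to at most $1-(s+1)/n$ of one object. For fPO allocations in which nobody loses more than one object, none of these coefficients can be lowered, even when losses are measured from the best discrete allocation.

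Both rounding bounds also hold for a class of submodular utilities over goods received and bads avoided, relative to the multilinear extension. For that class we claim neither fPO nor polynomial time.
\end{abstract}

\section{Introduction}
We wish to divide $m$ objects among $n$ agents with additive utilities. An object may be a good for one agent and a bad for another. The \emph{egalitarian value} is the largest utility that can be given to all agents at once when objects may be split. If objects must stay whole, some agents may have to receive less. We call this shortfall their \emph{loss}.

\citet{JS} showed how to find a discrete allocation that is fractionally Pareto-optimal (fPO) and in which each loss is at most the absolute value of one object. For bads alone, \citet{SV} had obtained the sharper bound of $1-1/n$ times the largest cost. These results leave two questions open.

The first question is \emph{how many} agents must suffer a large loss, since both bounds permit almost everyone to lose almost a whole object. Let $\ell_i$ be the loss of agent $i$, divided by the most she could gain by adding one good to her bundle or removing one bad from it. We find a discrete fPO allocation in which every $\ell_i$ is below $1$ and
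\[
\sum_{i:\ \ell_i>0}\frac{1}{1-\ell_i}\ \le\ n .
\]
It follows that the $k$-th largest $\ell_i$ is at most $1-k/n$, for every $k$. For example, fewer than half of the agents lose more than half an object, and in the same allocation fewer than a tenth lose more than nine tenths of an object.

The second question is how much is gained by \emph{sharing a few objects}. An object held by $d$ agents counts as $d-1$ sharings. It is known that $n-1$ sharings remove the loss entirely \citep{BMSY,SS}. We determine the whole trade-off between the two ends. With $s\le n-1$ sharings, there is an fPO allocation in which each agent loses at most $1-(s+1)/n$ times her largest absolute value for an object.

Both results are tight for fPO allocations in which nobody loses more than one object. This holds for all $n$, $k$ and $s$, even if losses are measured from the optimum over discrete allocations (Section~\ref{sub:lower}).

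We keep the three-step outline of \citet{JS}, and replace its last step.
\begin{enumerate}
\item Compute an egalitarian fPO fractional allocation (Section~\ref{sub:lp}).
\item Turn its consumption graph into a forest (Section~\ref{sub:forest}).
\item Round along the forest, either completely (Section~\ref{sub:discrete}) or leaving at most $s$ sharings (Section~\ref{sub:sharing}).
\end{enumerate}
Their rounding commits to a decision whenever it removes a leaf. In ours, every subtree prepares \emph{two} alternatives whose weighted average is good, and the choice between them is made higher in the tree. The rounding still takes linearly many arithmetic operations.

Steps 2 and 3 accept any fractional allocation, so they apply to other fairness criteria too, such as proportionality or maximum Nash welfare. They also allow agents to have different priorities. Their fairness guarantees use only a form of diminishing returns, and we prove them in that generality. Section~\ref{sec:related} compares the results with earlier work.

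\section{Preliminaries}
An \emph{allocation} is a matrix $X\in[0,1]^{n\times m}$ with $\sum_i x_{io}=1$ for every object $o$. It is \emph{discrete} if all entries are $0$ or $1$. With additive utilities, agent $i$ has a rational value $u_{io}$ of either sign for each object $o$, and $u_i(X)=\sum_o u_{io}x_{io}$.

The \emph{consumption graph} $G_X$ joins agent $i$ to object $o$ whenever $x_{io}>0$; we then call $i$ a \emph{holder} of $o$. The \emph{number of sharings} of $X$ is $\sum_o(\deg_{G_X}(o)-1)$. An allocation is \emph{fPO} if no allocation is at least as good for every agent and better for some agent. We write
\[
E=\max_X\min_i u_i(X),\qquad E_d=\max_{X\text{ discrete}}\min_i u_i(X),
\]
so that $E_d\le E$.

\paragraph{Diminishing utilities.}
We call the utility of agent $i$ \emph{diminishing} if there are a set $B_i$ of objects, her \emph{bads}, and a nondecreasing submodular set function $g_i$, such that her utility for a bundle $S$ is $g_i(S\mathbin{\triangle}B_i)$. The objects outside $B_i$ are her \emph{goods}. Thus $g_i$ is applied to the goods she receives and the bads she avoids.

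Additive utilities are diminishing: take $B_i=\{o:u_{io}<0\}$ and $g_i(T)=\sum_{o\in T}|u_{io}|+\sum_{o\in B_i}u_{io}$. Another example is a nondecreasing submodular value for goods minus a nondecreasing supermodular cost for bads.

For a diminishing utility, $u_i(X)$ is the expected utility of a bundle that contains each $o$ independently with probability $x_{io}$. This agrees with the additive definition. The \emph{benefit} of $i$ from $o$ is $x_{io}$ if $o$ is a good for her, and $1-x_{io}$ if it is a bad. As a function of her benefits, her utility is the multilinear extension $F_i$ of $g_i$. This function is affine in each coordinate and satisfies
\begin{equation}\label{eq:F}
0\le \partial_o F_i\le M_i,\qquad \partial_o\partial_{o'}F_i\le0\quad(o\ne o'),
\end{equation}
where $M_i$ is the largest marginal value of an object under $g_i$. Indeed, these derivatives are averages of first and second differences of $g_i$. In the additive case, $M_i=\max_o|u_{io}|$.

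For a discrete allocation $Z$, let $\mu_i(Z)$ be the most that $i$ can gain by adding one good to her bundle or removing one bad from it ($0$ if neither is possible). Then $\mu_i(Z)\le M_i$.

Throughout, utilities are diminishing. Statements about fPO and running time concern additive utilities only.

\section{The Algorithms}
\subsection{Choosing the fractional allocation}\label{sub:lp}
For additive utilities we use two linear programs, as in \citet{JS}. The first computes $E$. The second maximizes $\sum_i u_i(X)$ subject to $u_i(X)\ge E$ for all $i$. Its solution is fPO, because a Pareto improvement would be feasible and have a larger sum.

The remaining steps work for an arbitrary allocation $X$.

\subsection{Turning the consumption graph into a forest}\label{sub:forest}
This step is known (see Section~\ref{sec:related}). We include a proof for our class of utilities.

\begin{lemma}\label{lem:forest}
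For every allocation $X$ there is an allocation $Y$ such that $u_i(Y)\ge u_i(X)$ for all $i$, the graph $G_Y$ is an acyclic subgraph of $G_X$, and each object is a good for all its holders or a bad for all of them.
\end{lemma}
\begin{proof}
If an object is a bad for one holder and a good for another, move the share of the former to the latter. This harms nobody. Once no such object remains, a transfer of benefit between two holders of an object keeps the sum of its shares equal to $1$.

Consider a cycle $i_1,o_1,\dots,i_q,o_q$, with indices modulo $q$. All benefits on it are strictly between $0$ and $1$. Transfer benefit $t_j$ from $i_j$ to $i_{j+1}$ through $o_j$. By \eqref{eq:F}, the utility of $i_j$ changes by
\[
\alpha_jt_{j-1}-\beta_jt_j+\gamma_jt_{j-1}t_j,\qquad\text{where }\alpha_j,\beta_j,\gamma_j\ge0 .
\]
If some $\beta_j=0$, use a single transfer $t_j>0$. If some $\alpha_j=0$, use a single transfer $t_{j-1}<0$. Otherwise, put $t_j=(\alpha_j/\beta_j)t_{j-1}$ for $j=2,\dots,q$, and choose the sign of $t_1\neq0$ so that $\alpha_1t_q-\beta_1t_1\ge0$. All the $t_j$ then have the same sign.

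In each case, no positive multiple of these transfers harms an agent. Scale them until some changed benefit first reaches $0$ or $1$. An edge then disappears and none is created. Repeat until no cycle is left.
\end{proof}

Delete from $G_Y$ all objects with a single holder, and then all isolated agents. The deleted objects stay with their holders. We call what remains the \emph{sharing forest}, and root each of its trees at an agent. Every object in it has a parent and at least one child.

For an edge $e=(i,o)$, let $y_e\in(0,1)$ be the benefit of $i$ from $o$ in $Y$. We regard $F_i$ as a function of the benefits on the edges at $i$, with all other coordinates fixed, so that $F_i(y)=u_i(Y)$. The \emph{supply} of an object $o$ is
\[
r_o=\sum_{e\ni o}y_e .
\]
It is an integer: $1$ for a good, and $\deg(o)-1$ for a bad. Every vector $b$ of benefits in $[0,1]$ with $\sum_{e\ni o}b_e=r_o$ for all $o$ describes an allocation $Z$ with $G_Z\subseteq G_Y\subseteq G_X$.

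\subsection{Rounding to a discrete allocation}\label{sub:discrete}
Fix positive \emph{priorities} $w_1,\dots,w_n$. We assign a \emph{charge} to every $0/1$ vector $b$ on the edges at agent $i$. If $F_i(b)\ge F_i(y)$, the charge is $0$. Otherwise, let $L=F_i(y)-F_i(b)$, and let $\mu$ be the largest gain in $F_i$ from raising one coordinate of $b$ to $1$. The charge is
\[
\frac{w_i}{1-L/\mu}\quad\text{if }L<\mu,\qquad\text{and }\infty\text{ otherwise.}
\]

The next lemma supplies a short list of candidate bundles for each agent. Its probabilities are used only in the analysis.

\begin{lemma}\label{lem:lottery}
Let $i$ be an agent in the sharing forest, and let $\Lambda$ be an affine function of the benefits on her child edges. There is a lottery over at most four $0/1$ vectors $b$ on her edges such that:
\begin{enumerate}
\item $\mathbb E[\Lambda(b)]\le\Lambda(y)$;
\item $\mathbb E[b_e]=y_e$ for her parent edge $e$, if she has one;
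\item her expected charge is at most $w_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose a vector $x$ has two fractional coordinates $f,f'$. Let $\alpha=\partial_fF_i(x)$ and $\beta=\partial_{f'}F_i(x)$. Define a direction $d$ supported on these coordinates by $(d_f,d_{f'})=(\beta,-\alpha)$, or by $(1,-1)$ if $\alpha=\beta=0$. The first-order change along $d$ is zero and $d_fd_{f'}\le0$. Hence, by \eqref{eq:F},
\[
F_i(x+td)=F_i(x)+t^2d_fd_{f'}\,\partial_f\partial_{f'}F_i(x)\ \ge\ F_i(x).
\]
The line $x+td$ meets the unit cube in a segment containing $x$. Both endpoints have fewer fractional coordinates than $x$, and both are at least as good for $i$.

Start from $x=y$ and proceed in three stages.
\begin{itemize}
\item While two child coordinates are fractional, move to an endpoint of their segment at which $\Lambda$ is not larger.
\item If two fractional coordinates remain, one of them is the parent coordinate. Move to a random endpoint of their segment, with expectation equal to the current vector.
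\item If a fractional coordinate remains, and its value is $p$, round it to $1$ with probability $p$ and to $0$ otherwise.
\end{itemize}
There are at most four outcomes. The first stage does not change the parent coordinate, and the other stages preserve expectations. This proves the first two claims.

Condition on the vector $x$ reached before the last stage. It satisfies $F_i(x)\ge F_i(y)$, so the charge is $0$ unless a coordinate is rounded down. That happens with probability $1-p$. In that event, $F_i(x)-F_i(b)$ is $p$ times the gain from raising this coordinate of $b$ to $1$. Thus $L\le p\mu$, and the charge is at most $w_i/(1-p)$. This proves the third claim.
\end{proof}

\paragraph{Algorithm 1.}
We compute two numbers $C_e(0),C_e(1)$ for each edge $e$. The \emph{local cost} of a $0/1$ vector $b$ on the edges at a vertex $v$ is the sum of $C_f(b_f)$ over the child edges $f$ of $v$, plus the charge of $b$ if $v$ is an agent. Write $\overline C_f(t)=(1-t)C_f(0)+tC_f(1)$.

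Process the vertices $v$ from the leaves upwards:
\begin{enumerate}
\item If $v$ is an agent, form the lottery of Lemma~\ref{lem:lottery} with $\Lambda(x)=\sum_f\overline C_f(x_f)$, summed over her child edges. If $v$ is an object, form the lottery that gives it wholly to one holder, drawn according to the shares in $Y$.
\item If $v$ has a parent edge $e$, then for each $c\in\{0,1\}$ store an outcome with $b_e=c$ that has the least local cost among such outcomes. Let $C_e(c)$ be this cost. If $v$ is a root, store an outcome of least local cost.
\end{enumerate}
Finally, go down from the roots. At each vertex use the stored outcome that agrees with the value already chosen for its parent edge.

Only outcomes of positive probability are considered, so all charges are finite. Both values of $b_e$ occur, since $\mathbb E[b_e]=y_e\in(0,1)$. The output is therefore a well-defined discrete allocation $Z$ with $G_Z\subseteq G_X$.

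\subsubsection{Efficiency}
\begin{lemma}\label{lem:fpo}
Suppose utilities are additive. If $X$ is fPO and $G_Z\subseteq G_X$, then $Z$ is fPO.
\end{lemma}
\begin{proof}
Suppose $Z'$ is a Pareto improvement over $Z$. An entry of $Z'-Z$ can be negative only where $X$ is positive. So for small $t>0$, the matrix $X+t(Z'-Z)$ is an allocation. It is a Pareto improvement over $X$, a contradiction.
\end{proof}

\subsubsection{Fairness at every rank}
\begin{theorem}\label{thm:rank}
Let utilities be diminishing, let $X$ be any allocation, and let $w_1,\dots,w_n>0$. There is a discrete allocation $Z$ with $G_Z\subseteq G_X$, and there are numbers $\ell_i\in[0,1)$, such that
\[
u_i(Z)\ \ge\ u_i(X)-\ell_i\,\mu_i(Z)\quad\text{for all }i,
\qquad
\sum_{i:\ \ell_i>0}\frac{w_i}{1-\ell_i}\ \le\ \sum_{i=1}^n w_i .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:forest} and then Algorithm 1. Let $W_v$ be the total priority of the agents in the subtree of $v$. We show by induction from the leaves that the expected local cost of the lottery at $v$ is at most $W_v$.

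If this holds at a vertex $v$ with parent edge $e$, then $\overline C_e(y_e)\le W_v$. This is because $C_e(c)$ is at most the expected local cost conditioned on $b_e=c$, and $b_e=1$ with probability $y_e$.

Now assume the claim for all children of $v$. Summing over the child edges,
\[
\mathbb E\Big[\sum_fC_f(b_f)\Big]\ \le\ \sum_f\overline C_f(y_f)\ \le\ \sum_{v'\text{ child of }v}W_{v'} .
\]
The first inequality is Lemma~\ref{lem:lottery} if $v$ is an agent, and is an equality if $v$ is an object. An agent adds an expected charge of at most her own priority. This completes the induction.

The local cost stored at a root equals the total charge, in the output, of the agents in its tree. So the total charge is at most $\sum_iw_i$. For an agent with a positive charge, put $\ell_i=L/\mu$, with $L,\mu$ as in the definition of her charge. For every other agent put $\ell_i=0$. The theorem follows, since $\mu\le\mu_i(Z)$ and $u_i(Y)\ge u_i(X)$.
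\end{proof}

\subsubsection{Running time}
Let utilities be additive. Lemma~\ref{lem:forest} takes at most $mn$ steps. The entries of each direction are products of ratios of utilities. Hence each step multiplies a common denominator of the shares by an integer of polynomial length, and $Y$ is found in polynomial time.

Algorithm 1 spends $O(\deg v)$ arithmetic operations at each vertex $v$. At an agent, each move takes constant time and there are at most four outcomes. At an object, any two outcomes differ in two coordinates, so each further local cost takes constant time. The total, given the sharing forest, is $O(n+m)$.

The moves at an agent preserve her utility exactly. So a coordinate left fractional by a move is determined by one linear equation, whose other coordinates are $0$, $1$ or entries of $y$. Each $C_e(c)$ is a sum of at most $n$ charges. All numbers therefore have polynomial length.

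\begin{corollary}\label{cor:rank}
For additive utilities, one can compute in polynomial time a discrete fPO allocation $Z$ and an ordering $i_1,\dots,i_n$ of the agents such that, for every $k$,
\[
u_{i_k}(Z)\ \ge\ E-\Big(1-\frac kn\Big)\mu_{i_k}(Z)\ \ge\ E-\Big(1-\frac kn\Big)\max_o|u_{i_ko}| .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:rank} with unit priorities to the allocation of Section~\ref{sub:lp}. Order the agents by nonincreasing $\ell_i$. If $\ell_{i_k}>0$, then $k/(1-\ell_{i_k})\le n$, so in all cases $\ell_{i_k}\le1-k/n$. Lemma~\ref{lem:fpo} gives fPO.
\end{proof}

\subsection{Rounding with a few sharings}\label{sub:sharing}
Fix numbers $\delta_i\in(0,1]$, and allow agent $i$ to lose $(1-\delta_i)M_i$. We will leave fewer than $\sum_i\delta_i$ sharings. Rescale the utilities so that $M_i=1$ whenever $M_i>0$. All first derivatives of $F_i$ then lie in $[0,1]$. An agent with $M_i=0$ has constant utility and never loses.

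Give each root a dummy parent edge $e$, which has $y_e=0$ and does not affect her utility. A \emph{plan} for a vertex $v$ assigns a benefit $b_e\in[0,1]$ to the parent edge of $v$ and to every edge of its subtree, such that
\[
F_i(b)\ge F_i(y)-(1-\delta_i)\qquad\text{and}\qquad\sum_{e\ni o}b_e\le r_o
\]
for all agents $i$ and objects $o$ in the subtree. Thus a plan may leave some supply unused.

Let $\varphi_o$ be the number of edges at $o$ whose benefit is fractional. The \emph{size} of the plan is the sum of $\max(\varphi_o-1,0)$ over the objects in the subtree, plus $1$ if $v$ is an agent whose parent edge is fractional. We build a plan for $v$ from one plan for each child and a benefit on the parent edge. If the children's plans have total size $K$, the definition gives two rules.
\begin{itemize}
\item[(S1)] If $v$ is an agent, the size is $K$ when her parent edge is integral, and $K+1$ otherwise.
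\item[(S2)] If $v$ is an object, the size is at most $K$. It is $K-1$ when its parent edge is integral and some child edge is fractional.
\end{itemize}

Write the sum of the $\delta_i$ over the agents in the subtree of $v$ as $k_v+\theta_v$, where $k_v\geq0$ is an integer and $\theta_v\in(0,1]$. Each vertex will prepare a plan of size at most $k_v$ and a plan of size at most $k_v+1$. These will be averaged with weights $1-\theta_v$ and $\theta_v$. The following form of pipage rounding \citep{AS,CCPV} combines the children's alternatives.

\begin{lemma}\label{lem:merge}
Suppose a vertex has children $1,\dots,p$, where $p\ge1$. Write $\sum_j(k_j+\theta_j)=k'+\theta'$ with $k'$ an integer and $\theta'\in(0,1]$. Let $H$ be a multilinear function on $[0,1]^p$ with nonpositive mixed second derivatives. Then there are $\tau^0,\tau^1\in\{0,1\}^p$, where $\tau^1$ is obtained from $\tau^0$ by raising one coordinate $j^*$, such that
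\[
\sum_j(k_j+\tau^c_j)=k'+c\quad(c=0,1),
\qquad
(1-\theta')H(\tau^0)+\theta'H(\tau^1)\ge H(\theta_1,\dots,\theta_p).
\]
\end{lemma}
\begin{proof}
Start from $(\theta_1,\dots,\theta_p)$. If two coordinates are fractional, then $H$ is convex on the segment along which they vary with a fixed sum. Move to the better endpoint, and repeat.

At the end at most one coordinate is fractional, and the sum of the coordinates is unchanged and positive. Let $j^*$ be the fractional coordinate if there is one, and otherwise a coordinate equal to $1$. Its value is $\theta'$. Setting it to $0$ and to $1$ gives $\tau^0$ and $\tau^1$. The inequality holds because $H$ is affine in this coordinate.
\end{proof}

\begin{lemma}\label{lem:plans}
Let $v$ be a vertex with parent edge $e$. It has plans $P^0,P^1$, of sizes at most $k_v$ and $k_v+1$, whose benefits $a^0,a^1$ on $e$ satisfy the following.
\begin{itemize}
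\item If $v$ is an object, then $a^0\le a^1$ and $(1-\theta_v)a^0+\theta_va^1\ge y_e$.
\item If $v$ is an agent, then $a^0\ge a^1$ and $(1-\theta_v)a^0+\theta_va^1\le y_e$. Moreover, $a^1=0$ implies $a^0=0$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction from the leaves, and write $k=k_v$, $\theta=\theta_v$. For child $j$, let $a_j^0,a_j^1$ be the benefits that its two plans put on the edge to $v$, and let $a_j(t)=(1-t)a_j^0+ta_j^1$.

We apply Lemma~\ref{lem:merge} to a function $H$ specified below. Let $Q^c$ consist of plan number $\tau^c_j$ of each child $j$. Its total size is at most $k'+c$. We write $(Q^c,a)$ for $Q^c$ together with benefit $a$ on $e$.

\medskip\noindent\textbf{The vertex is an object $o$.}
Here $k=k'$ and $\theta=\theta'$. Take $H(\tau)=r_o-\sum_ja_j(\tau_j)$, the supply left for the parent. By induction, $H$ is nondecreasing and $H(\theta_1,\dots,\theta_p)\ge y_e$. With $H^c=H(\tau^c)$ we get
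\[
H^0\le H^1,\qquad(1-\theta)H^0+\theta H^1\ge y_e>0 .
\]
If $a^1_{j^*}=0$, then also $a^0_{j^*}=0$, and so $H^0=H^1\ge y_e$. Take $P^0=P^1=(Q^0,y_e)$, which has size at most $k$ by (S2).

Otherwise $a^1_{j^*}$ is fractional, because it is at most the value of $y$ on that edge. By (S2), both $(Q^1,0)$ and $(Q^1,1)$ have size at most $k$. There are three possibilities.
\begin{itemize}
\item If $H^1\ge1$, take $P^0=P^1=(Q^1,1)$.
\item If $H^1<1$ and $H^0\ge0$, take $P^c=(Q^c,H^c)$ for $c=0,1$.
\item If $H^1<1$ and $H^0<0$, take $P^0=(Q^1,0)$ and $P^1=(Q^1,H^1)$.
\end{itemize}
Each choice respects the supply and the size bounds, has $a^0\le a^1$, and has weighted average at least $y_e$.

\medskip\noindent\textbf{The vertex is an agent $i$.}
List her parent coordinate first, and take $H(\tau)=F_i(y_e,a_1(\tau_1),\dots,a_p(\tau_p))$. By induction each $a_j$ is nondecreasing, so $H$ has nonpositive mixed second derivatives. Induction and the monotonicity of $F_i$ also give $H(\theta_1,\dots,\theta_p)\ge F_i(y)$.

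Let $h^c(a)$ be her utility under $(Q^c,a)$, minus $F_i(y)$. This is an affine function of $a$; call its slope $\sigma_c$. On her edges, $Q^1$ differs from $Q^0$ only by weakly raising one benefit. So \eqref{eq:F} and Lemma~\ref{lem:merge} give
\begin{gather}
0\le\sigma_1\le\sigma_0\le1,\qquad 0\le h^1(a)-h^0(a)\le1\quad(0\le a\le1),\label{eq:slopes}\\
(1-\theta')h^0(y_e)+\theta'h^1(y_e)\ge0.\label{eq:avg}
\end{gather}
If $i$ is a leaf, set $k'=\theta'=0$ and let $Q^0,Q^1$ be empty; the same relations hold. The pair $(Q^c,a)$ is a plan exactly when $h^c(a)\ge\delta_i-1$.

\smallskip\noindent\emph{Case 1: $\theta'+\delta_i\le1$.}
Then $k=k'$ and $\theta=\theta'+\delta_i$. By \eqref{eq:slopes} and \eqref{eq:avg}, $h^0(y_e)\ge-\theta'$. Put $a^1=\max(0,\,y_e-(1-\theta))$. Since $\sigma_0\le1$,
\[
h^0(a^1)\ge-\theta'-(1-\theta)=\delta_i-1 .
\]
If $a^1=0$, take $P^0=P^1=(Q^0,0)$. Otherwise take $P^0=(Q^0,1)$ and $P^1=(Q^0,a^1)$. Their weighted average is $1-\theta+\theta a^1\le1-\theta+a^1=y_e$. The size bounds follow from (S1).

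\smallskip\noindent\emph{Case 2: $\theta'+\delta_i>1$.}
Then $k=k'+1$ and $\theta=\theta'-(1-\delta_i)$. By \eqref{eq:slopes}, replacing $\theta'$ by $\theta$ lowers the left side of \eqref{eq:avg} by at most $1-\delta_i$. Hence
\begin{equation}\label{eq:avg2}
(1-\theta)h^0(y_e)+\theta h^1(y_e)\ge\delta_i-1 ,
\end{equation}
and in particular $h^1(y_e)\ge\delta_i-1$. Let $a^1\le y_e$ be the least $a\ge0$ with $h^1(a)\ge\delta_i-1$. If $a^1=0$, take $P^0=P^1=(Q^1,0)$, which has size at most $k$.

Suppose $a^1>0$. Then $h^1(a^1)=\delta_i-1$ and $\sigma_0\ge\sigma_1>0$. Let $\hat a$ be the real solution of $h^0(\hat a)=\delta_i-1$. Since $h^0(a^1)\le h^1(a^1)$, we have $\hat a\ge a^1$. Inequality \eqref{eq:avg2} now reads
\[
(1-\theta)\,\sigma_0\,(y_e-\hat a)+\theta\,\sigma_1\,(y_e-a^1)\ge0 .
\]
As $y_e\ge a^1$, it remains true with $\sigma_0$ in place of $\sigma_1$. Therefore $(1-\theta)\hat a+\theta a^1\le y_e$.

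Take $P^1=(Q^1,a^1)$. Take $P^0=(Q^0,\hat a)$ if $\hat a\le1$, and $P^0=(Q^1,1)$ otherwise. Then $a^1\le a^0\le\hat a$, so the weighted average is at most $y_e$. By (S1), the size of $P^0$ is at most $k'+1=k$, and that of $P^1$ is at most $k+1$.
\end{proof}

\paragraph{Algorithm 2.}
Compute the plans of Lemma~\ref{lem:plans} from the leaves upwards, and select $P^0$ at every root. Then hand out the unused supply of each object. Raise its fractional benefits, one at a time, until the supply is exhausted or they all equal $1$. Any supply still left is an integer, and is handed out by raising benefits from $0$ to $1$.

\subsubsection{Fairness and the number of sharings}
\begin{theorem}\label{thm:share}
Let utilities be diminishing, let $X$ be any allocation, and let $s\ge0$ be an integer. Let $\delta_1,\dots,\delta_n\in(0,1]$ satisfy $\sum_i\delta_i\le s+1$. There is an allocation $Z$ with $G_Z\subseteq G_X$ and at most $s$ sharings, such that
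\[
u_i(Z)\ \ge\ u_i(X)-(1-\delta_i)M_i\qquad\text{for all }i .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:forest} and then Algorithm 2. Handing out unused supply harms nobody, so the utility bounds follow from the definition of a plan.

Handing out supply also increases no $\varphi_o$, and afterwards each object $o$ has exactly $\max(\varphi_o-1,0)$ sharings. So a tree with root $v$ has at most $k_v$ sharings, which is strictly less than the sum of the $\delta_i$ in that tree. The total number of sharings is therefore an integer smaller than $s+1$.
\end{proof}

\subsubsection{Running time}
Let utilities be additive. Store each plan by its benefit on the parent edge and by pointers to the children's plans. Algorithm 2 then spends $O(\deg v)$ arithmetic operations at $v$. The total is $O(n+m)$, given the sharing forest and the numbers $M_i$.

Each benefit lies in $[0,1]$ and is an affine combination of benefits stored at the children, with coefficients of polynomial length. So each vertex multiplies a common denominator by an integer of polynomial length, and the algorithm runs in polynomial time.

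Taking $\delta_i=(s+1)/n$, with $X$ from Section~\ref{sub:lp}, and applying Lemma~\ref{lem:fpo}, we obtain the following.

\begin{corollary}\label{cor:share}
For additive utilities and every $s\in\{0,\dots,n-1\}$, one can compute in polynomial time an fPO allocation $Z$ with at most $s$ sharings such that
\[
u_i(Z)\ \ge\ E-\Big(1-\frac{s+1}{n}\Big)\max_o|u_{io}|\qquad\text{for all }i .
\]
\end{corollary}

\subsection{Limits on further improvement}\label{sub:lower}
The condition in Theorem~\ref{thm:share} is necessary for every choice of the $\delta_i$. Suppose $\sum_i\delta_i>s+1$. Take $s+1$ bads of value $-1$ to everyone, and let $X$ give each agent $i$ a total amount smaller than $\delta_i$. With at most $s$ sharings, some agent $i$ receives a whole bad, and she loses more than $1-\delta_i$.

One might hope for better coefficients when the benchmark is $E_d$ instead of $E$. The next theorem rules this out for fPO allocations, regardless of running time.

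\begin{theorem}\label{thm:lower}
Let $1\le k\le n-1$ and $0<\eta<1$, and put $\lambda=(1-\eta)(1-k/n)$. There is an additive instance with $M_i=1$ for all $i$ in which:
\begin{enumerate}
\item every fPO allocation with at most $k-1$ sharings gives some agent utility at most $E_d-\lambda$;
\item every discrete fPO allocation either gives some agent utility below $E_d-1$, or gives $k$ agents utility at most $E_d-\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are $k$ \emph{large} bads, of value $-1$ to everyone. In addition, each agent has $n-k$ \emph{personal} bads, each of value $-(1-\eta)/n$ to her and $-1/n$ to the others. Giving $k$ agents one large bad each, and every other agent any $n$ of the personal bads, shows that $E_d\ge-1$.

In an fPO allocation, an agent $i$ who holds part of a large bad holds all her personal bads entirely. Otherwise, some $j\ne i$ holds part of one of them. Move a small amount $t$ of it from $j$ to $i$, and an amount $t/n$ of the large bad from $i$ to $j$. Then $j$ is indifferent and $i$ gains $t\eta/n$, a contradiction.

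Hence an agent with a whole large bad has utility at most $-1-\lambda\le E_d-\lambda$. With at most $k-1$ sharings there is such an agent. In a discrete allocation, either there are $k$ such agents, or someone has two large bads and utility at most $-2-\lambda<E_d-1$.
\end{proof}

Letting $\eta\to0$, the first part shows that Corollary~\ref{cor:share} is tight, with $s=k-1$. The second part shows that no coefficient in Corollary~\ref{cor:rank} can be lowered while everyone keeps the one-object guarantee. Two questions remain open.
\begin{itemize}
\item If fPO is dropped, can a polynomial-time algorithm give every agent at least $E_d-(1-\omega(1/n))M_i$, without sharing, for arbitrary additive goods and bads?
\item For diminishing utilities, our procedures evaluate multilinear extensions exactly. Can the same bounds be reached in polynomial time using only the values of whole bundles?
\end{itemize}

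\section{Related Work}\label{sec:related}
\citet{LST} introduced rounding with a loss of one object for scheduling on unrelated machines, which is the case of bads. \citet{BD} carried it over to goods. \citet{AMS} combined goods and bads with fPO, for proportionality. \citet{JS} gave the general one-object rounding theorem that Theorems~\ref{thm:rank} and~\ref{thm:share} strengthen.

The closest quantitative result is that of \citet{SV}. They lowered the rounding error for scheduling to $1-1/n$ times the largest processing time, and showed that rounding cannot do better. Thus, for bads, our coefficient at $k=1$ and at $s=0$ is theirs. What we add is the simultaneous bound at all ranks, the bound for every intermediate number of sharings, the treatment of mixed and non-additive utilities, and tightness against $E_d$ under fPO.

The rounding of \citet{ST} and the utility guarantee of \citet{BCKM} yield lotteries in which each agent's utility varies by at most one object. Markov's inequality applied to such a lottery bounds the loss at one prescribed rank. The charge in Theorem~\ref{thm:rank} controls all ranks in a single allocation.

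Cycle removal, and the resulting bound of $n-1$ sharings, appear in \citet{BMSY} and \citet{SS}. The case $s=n-1$ of Corollary~\ref{cor:share} is that bound. \citet{Bis} study the complexity of partitioning with a limited number of splits when items have agent-independent sizes. We know of no earlier tight bound on the additive loss for $0<s<n-1$ with general utilities.

The moves in Lemmas~\ref{lem:lottery} and~\ref{lem:merge} are based on the pipage rounding of \citet{AS}, its submodular version by \citet{CCPV}, and the load-preserving random steps of \citet{KMPS}. To our knowledge, cycle removal for multilinear extensions, followed by rounding with a loss of one good, is due to \citet{CKKM}.

A separate line of work seeks multiplicative guarantees without requiring fPO. \citet{CCK} give an $m^{\varepsilon}$-approximation for goods, and \citet{BLMRS} give a $(2-m^{-\varepsilon})$-approximation for scheduling with two processing times. \citet{APV} rule out, under the Almost-Exponential Time Hypothesis, both a polynomial-time polylogarithmic approximation for goods and a constant ratio below $2$ for scheduling. Theorem~\ref{thm:lower} needs no complexity assumption, but applies only to fPO allocations.

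\begin{thebibliography}{99}
\bibitem[Ageev and Sviridenko(2004)]{AS}
A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{Journal of Combinatorial Optimization} 8, 2004.

\bibitem[Azar et~al.(2026)]{APV}
Y.~Azar, D.~Panigrahi and O.~Vardi. Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.

\bibitem[Aziz et~al.(2020)]{AMS}
H.~Aziz, H.~Moulin and F.~Sandomirskiy. A polynomial-time algorithm for computing a Pareto optimal and almost proportional allocation. \emph{Operations Research Letters} 48, 2020.

\bibitem[Bamas et~al.(2024)]{BLMRS}
\'E.~Bamas, A.~Lindermayr, N.~Megow, L.~Rohwedder and J.~Schl\"oter. Santa Claus meets makespan and matroids: algorithms and reductions. \emph{SODA}, 2024.

\bibitem[Bez\'akov\'a and Dani(2005)]{BD}
I.~Bez\'akov\'a and V.~Dani. Allocating indivisible goods. \emph{ACM SIGecom Exchanges} 5, 2005.

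\bibitem[Bismuth et~al.(2024)]{Bis}
S.~Bismuth, V.~Makarov, E.~Segal-Halevi and D.~Shapira. Partitioning problems with splittings and interval targets. \emph{ISAAC}, 2024.

\bibitem[Bogomolnaia et~al.(2017)]{BMSY}
A.~Bogomolnaia, H.~Moulin, F.~Sandomirskiy and E.~Yanovskaya. Competitive division of a mixed manna. \emph{Econometrica} 85, 2017.

\bibitem[Budish et~al.(2013)]{BCKM}
E.~Budish, Y.-K.~Che, F.~Kojima and P.~Milgrom. Designing random allocation mechanisms: theory and applications. \emph{American Economic Review} 103, 2013.

\bibitem[Calinescu et~al.(2011)]{CCPV}
G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing} 40, 2011.

\bibitem[Chakrabarty et~al.(2009)]{CCK}
D.~Chakrabarty, J.~Chuzhoy and S.~Khanna. On allocating goods to maximize fairness. \emph{FOCS}, 2009.

\bibitem[Chekuri et~al.(2024)]{CKKM}
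C.~Chekuri, P.~Kulkarni, R.~Kulkarni and R.~Mehta. 1/2-approximate MMS allocation for separable piecewise linear concave valuations. \emph{AAAI}, 2024.

\bibitem[Jacobovich and Segal-Halevi(2023)]{JS}
I.~Jacobovich and E.~Segal-Halevi. Efficient almost-egalitarian allocation of goods and bads. arXiv:2308.15199, 2023.

\bibitem[Kumar et~al.(2009)]{KMPS}
V.~S.~A.~Kumar, M.~Marathe, S.~Parthasarathy and A.~Srinivasan. A unified approach to scheduling on unrelated parallel machines. \emph{Journal of the ACM} 56, 2009.

\bibitem[Lenstra et~al.(1990)]{LST}
J.~K.~Lenstra, D.~Shmoys and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming} 46, 1990.

\bibitem[Sandomirskiy and Segal-Halevi(2022)]{SS}
F.~Sandomirskiy and E.~Segal-Halevi. Efficient fair division with minimal sharing. \emph{Operations Research} 70, 2022.

\bibitem[Shchepin and Vakhania(2005)]{SV}
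E.~Shchepin and N.~Vakhania. An optimal rounding gives a better approximation for scheduling unrelated machines. \emph{Operations Research Letters} 33, 2005.

\bibitem[Shmoys and Tardos(1993)]{ST}
D.~Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming} 62, 1993.
\end{thebibliography}

\end{document}
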